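# Can Population Structure Beat the Best Finite-Time Social Distancing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bliman and Duprez found the least epidemic final size that social distancing of duration $D$ and intensity $\alpha$ can achieve in the homogeneous SIR model. Can one do better in a structured population, with measures that are targeted and split in time? We study deterministic models with finitely many groups and an age of infection. We assume that the infection can reach every group, that infectivity is used up at a rate at most equal to the SIR recovery rate $\gamma$, and that the distancing budget is counted in calendar time.

If every group is at least as exposed as the homogeneous population, no policy ends closer to herd immunity, in terms of the reproduction number, than the homogeneous optimum with a vanishing seed. For equal contact rates and reciprocal, irreducible mixing, that optimum also bounds the final size, for all $\alpha$, $D$ and seeds, if and only if the mixing matrix has no negative eigenvalue. For arbitrary contact rates, distancing can raise the final susceptible fraction from $\bar S$ to at most $\bar S^{\,\exp(-\gamma(1-\alpha)D)}$. These three bounds are sharp.

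## 1 Introduction

Temporary social distancing cannot keep a deterministic epidemic from reaching herd immunity, but it can reduce the number of infections in excess of that threshold. For the homogeneous SIR model, the largest possible reduction is known. Ketcheson [13] and Bliman, Duprez, Privat and Vauchelet [6] treated interventions that must end at a given date. Bliman and Duprez [5] left the starting date free. They proved that one lockdown of maximal length and strength is optimal, characterized its onset, and tabulated the optimal value. Feng, Iyer and Li [10], Britton and Leskelä [8], and Bliman et al. [4] showed that splitting the same effort over several periods brings no improvement. Latency and multiple types of individuals are among the extensions proposed in [8].

For structured populations, the closest results that we know of concern either uncontrolled epidemics or vaccination. The uncontrolled final size is analyzed and bounded in [1, 2, 3], and unequal contact rates are known to lower the level at which infection produces herd immunity [7]. The overshoot beyond that level is bounded for the homogeneous model in [16], and explored numerically on networks in [15]. Delmas, Dronnier and Zitt [9] study when uniform vaccination is optimal under equal contact rates. None of these works bounds the effect of distancing of given duration and intensity in a structured population.

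We prove such bounds here. The key result (Theorem 1) is that the optimal value of [5] limits every policy in a large class of multi-group models, provided that performance is measured by the reproduction number left after the epidemic. The proof needs no information on the optimal policy of the structured model. We then determine, under equal contact rates and reciprocal mixing, when the bound passes to the final size itself. Last, we find exactly how much can be gained when the contact rates are unrestricted.

The method borrows the classical idea of certifying optimality by means of adjoint variables [14]. Here the adjoint variables of the *homogeneous* problem are used as weights in every group, and the resulting inequalities are combined through a Perron eigenvector of the final state.

Section 2 gives the setting and the four theorems, and proves Theorems 2 and 3. Section 3 evaluates the bounds on the case study of [5]. Theorems 1 and 4 are proved in Section 4, and Section 5 discusses what remains open.

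## 2 Problem description and main results

Fix $\beta>\gamma>0$, $\alpha\in[0,1)$ and $D>0$, and put $\mathcal R_0:=\beta/\gamma$ and $S_{\rm herd}:=1/\mathcal R_0$. The homogeneous model is
$$\dot S=-u\beta SI,\qquad \dot I=u\beta SI-\gamma I. \tag{1}$$
As in [5], $S^*_\infty(S_0,I_0)$ is the supremum of $S(\infty)$, from the initial state $(S_0,I_0)$, over the controls with values in $[\alpha,1]$ that equal $1$ outside some interval $[T,T+D]$. We write $u_{T,T+D}$ for the control equal to $\alpha$ on that interval and to $1$ elsewhere, and $\mathbf 1$ for the absence of control. Our benchmark is
$$S^\star:=\sup_{0<I_0<1}S^*_\infty(1-I_0,I_0).$$

Consider now $n$ groups of relative sizes $\nu_i>0$, with $\sum_i\nu_i=1$, and write $\langle f\rangle:=\sum_i\nu_if_i$. Products, functions and inequalities of vectors are understood componentwise, and scalars are identified with constant vectors. Let $S_i$ be the susceptible fraction of group $i$, with $S_i(0)\in(0,1]$. Put $Z_i:=1-S_i$ for $t\ge0$ and $Z_i:=0$ for $t<0$, so that the *seed* $1-S_i(0)$ is infected at time $0$. We study the multi-group Kermack–McKendrick model [12]
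$$\dot S_i(t)=-S_i(t)\sum_j u_{ij}(t)\int_{[0,t]}k_{ij}(t-t')\,dZ_j(t'). \tag{2}$$
The kernels $k_{ij}\ge0$ are integrable, and $K_{ij}:=\int_0^\infty k_{ij}$. The basic reproduction number of (2) is the spectral radius $\rho(K)$. Two assumptions hold throughout.

* **(H1)** For all $i,j$ and $a\ge 0$, one has $k_{ij}(a)\le\gamma\int_a^\infty k_{ij}$.
* **(H2)** For every $i$ there is a chain $i=i_0,\dots,i_p$, with $p\ge0$, such that $K_{i_0i_1},\dots,K_{i_{p-1}i_p}>0$ and $S_{i_p}(0)<1$.

The *SIR case* is $k_{ij}(a)=\gamma K_{ij}e^{-\gamma a}$. It gives equality in (H1), and (2) becomes
$$\dot S_i=-\gamma S_i\sum_ju_{ij}K_{ij}I_j,\qquad \dot I_i=-\dot S_i-\gamma I_i,\qquad I_i(0)=1-S_i(0).$$
Assumption (H1) also allows group-dependent recovery rates $\gamma_j\le\gamma$, preceded by a latent period with any distribution. Assumption (H2) says that the infection can reach every group.

The admissible set $\mathcal V_{\alpha,D}$ consists of the measurable controls such that
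$$\alpha\le u_{ij}(t)\le1,\qquad \int_0^\infty\max_{i,j}\,(1-u_{ij}(t))\,dt\le(1-\alpha)D .$$
Measures may thus be targeted, graded and split at will, and each instant is charged for the strongest measure then in force. A scalar control is understood to apply to all pairs $(i,j)$. The classes of [5] and [8] are included.

The kernels are bounded by (H1), so the usual fixed-point argument gives a unique solution of (2). It is positive and nonincreasing. Put $\theta_i:=-\ln S_i$. Integration of (2) gives
$$\theta(\infty)\le\theta(0)+K\big(1-e^{-\theta(\infty)}\big),\quad\text{with equality if }u=\mathbf 1. \tag{3}$$
In particular $S_i(\infty)>0$. Define
$$S_\infty(u):=\langle S(\infty)\rangle,\qquad \mathcal R_\infty(u):=\rho\big(\operatorname{diag}(S(\infty))K\big).$$
The final size is $1-S_\infty(u)$. The number $\mathcal R_\infty(u)$ is the reproduction number left after the epidemic, and the value $1$ would mean stopping exactly at herd immunity.

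**Theorem 1.** *Assume (H1), (H2), and $\sum_jK_{ij}\ge\mathcal R_0$ for every $i$. Then, for every $u\in\mathcal V_{\alpha,D}$,*
$$\mathcal R_\infty(u)<\mathcal R_0S^\star<1 .$$
*In the SIR case with all row sums of $K$ equal to $\mathcal R_0$, the supremum of $\mathcal R_\infty(u)$ over seeds and admissible controls is $\mathcal R_0S^\star$. Moreover $S^\star=\lim_{I_0\searrow0}S^*_\infty(1-I_0,I_0)$.*

The bound depends neither on the number of groups nor on the way they mix. For $\alpha=0$, the proof shows that $\sigma=\mathcal R_0S^\star$ is the root in $(0,1)$ of
$$\sigma-1-\ln\sigma=e^{-\gamma D}(\mathcal R_0-1-\ln\mathcal R_0).$$
At fixed $\mathcal R_0$ this root increases with $\gamma$, so the rate in (H1) cannot be raised.

We turn to the final size. Call the population *balanced* if $K=\mathcal R_0P$, where $\sum_jP_{ij}=1$ and $\sum_i\nu_iP_{ij}=\nu_j$. Everyone then has the same exposure and the same capacity to infect as in (1). Call the mixing *reciprocal* if moreover $\nu_iP_{ij}=\nu_jP_{ji}$. In that case $P$ is self-adjoint for the inner product $\langle fg\rangle$, and its eigenvalues are real.

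**Theorem 2.** *Assume (H1) and (H2), let the population be balanced, and let $u\in\mathcal V_{\alpha,D}$.*

*(i) If $P$ is reciprocal and has no negative eigenvalue, then $S_\infty(u)<S^\star$. In the SIR case, $S^\star$ is the supremum over seeds and admissible controls.*

*(ii) With no further condition on $P$, one has $\prod_iS_i(\infty)^{\nu_i}<S^\star$, and*
$$1-S_\infty(u)>\frac{\ln(1/S^\star)-\langle\theta(0)\rangle}{\mathcal R_0}>\frac{\ln\mathcal R_0-\langle\theta(0)\rangle}{\mathcal R_0}.$$

Case (i) covers the usual models of mobility. Suppose that group $i$ spends a fraction $Q_{il}$ of its time in place $l$, and that those present in a place mix uniformly. Then
$$P_{ij}=\sum_l\frac{Q_{il}Q_{jl}\,\nu_j}{\langle Q_{\cdot l}\rangle},\qquad \langle f\,Pf\rangle=\sum_l\frac{\langle Q_{\cdot l}f\rangle^2}{\langle Q_{\cdot l}\rangle}\ge0.$$
By Gershgorin's theorem, it also covers every reciprocal $P$ with $P_{ii}\ge1/2$ for all $i$. In these models, no combination of seeding, latency, targeting and splitting improves on $S^\star$.

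*Proof of Theorem 2.* Let $x:=S(\infty)$ and $X:=\operatorname{diag}(x)$. Theorem 1 gives $\rho(XP)<S^\star$. We combine this with two known lower bounds on $\rho(XP)$, of Friedland–Karlin type [11] (see also [9]), whose proofs we recall.

In case (i), $P$ has a positive semidefinite square root, which fixes the constant vector $1$. The Rayleigh quotient at this vector gives
$$\rho(XP)=\rho(P^{1/2}XP^{1/2})\ge\langle x\rangle .$$
Sharpness holds because, in the SIR case, equal seeds and a scalar control reduce (2) to (1).

For (ii), take $r>\rho(XP)$. The positive vector $f:=\sum_{p\ge0}(XP/r)^p1$ satisfies $XPf\le rf$. By Jensen's inequality,
$$\ln r+\langle\ln f\rangle\ge\langle\ln x\rangle+\langle P\ln f\rangle=\langle\ln x\rangle+\langle\ln f\rangle .$$
Hence $\langle\ln x\rangle\le\ln\rho(XP)<\ln S^\star$. Averaging (3) gives $-\langle\ln x\rangle\le\langle\theta(0)\rangle+\mathcal R_0(1-S_\infty(u))$, and (ii) follows. ∎

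The next result shows that the spectral condition in (i) is necessary, and that the constant $\ln\mathcal R_0/\mathcal R_0$ in (ii) is the best one valid for all $\alpha$ and $D$.

**Theorem 3.** *Consider balanced populations in the SIR case, with $\alpha=0$.*

*(i) Let $P$ be reciprocal and irreducible, with a negative eigenvalue. There exist arbitrarily small seeds and a date $T$ such that $S_\infty(u_{T,T+D})>S_{\rm herd}>S^\star$ for all large $D$.*

*(ii) For every $\varepsilon>0$, there exist a balanced population satisfying (H2) and $\langle\theta(0)\rangle<\varepsilon$, a duration $D$, and a control $u\in\mathcal V_{0,D}$ such that $1-S_\infty(u)<\ln\mathcal R_0/\mathcal R_0+\varepsilon$.*

*Proof of Theorem 3.* For any time $t_1$, put $M:=\operatorname{diag}(S(t_1))K$ and $d:=S(t_1)-S(\infty)$. Since $\gamma\int_{t_1}^\infty I=I(t_1)+d$, one has $d\le M(I(t_1)+d)$. Therefore
$$\rho(M)<1\quad\Longrightarrow\quad 0\le S(t_1)-S(\infty)\le(\mathrm{Id}-M)^{-1}M\,I(t_1). \tag{4}$$

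(i) Let $P\varphi=\lambda\varphi$ with $\lambda<0$ and $\langle\varphi^2\rangle=1$. Then $\langle\varphi\rangle=0$. Take $\theta(0)=\delta+\varepsilon\varphi$, where $\delta\in(0,\ln\mathcal R_0)$ is arbitrary and $\varepsilon$ is small. Without control,
$$\dot\theta=\gamma\big(\mathcal R_0P(1-e^{-\theta})-\theta+\theta(0)\big).$$
For $\varepsilon=0$, all components equal a function $\bar\theta$ coming from (1). It crosses $\ln\mathcal R_0$ at some time $t_0>0$, with positive speed. The derivative of $\theta$ in $\varepsilon$ at $\varepsilon=0$ is $\zeta(t)\varphi$, where
$$\dot\zeta=\gamma\big((\lambda\mathcal R_0e^{-\bar\theta}-1)\zeta+1\big),\qquad\zeta(0)=1.$$
Thus $\zeta_0:=\zeta(t_0)>0$.

The Perron root $r(t,\varepsilon)$ of $\operatorname{diag}(S(t))K$ is simple, hence smooth. At $(t_0,0)$ it satisfies
$$r=1,\qquad\partial_tr=-\dot{\bar\theta}(t_0)<0,\qquad\partial_\varepsilon r=-\zeta_0\langle\varphi\rangle=0.$$
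So $r(t_\varepsilon,\varepsilon)=1$ at a time $t_\varepsilon=t_0+O(\varepsilon^2)$, and
$$s:=\mathcal R_0S(t_\varepsilon)=1-\varepsilon\zeta_0\varphi+O(\varepsilon^2).$$
Write the Perron vector at that time as $1+g$, with $\langle g\rangle=0$ and $g=O(\varepsilon)$. The equation $s\,(1+Pg)=1+g$ gives $g=-\varepsilon\zeta_0\varphi/(1-\lambda)+O(\varepsilon^2)$. Averaging the same equation gives
$$\langle s\rangle-1=-\langle(s-1)Pg\rangle=\frac{-\lambda}{1-\lambda}\,\zeta_0^2\varepsilon^2+O(\varepsilon^3),$$
which is positive for small $\varepsilon\ne0$.

Fix such an $\varepsilon$, and then $T$ slightly larger than $t_\varepsilon$, so that $\langle S(T)\rangle>S_{\rm herd}$ and $r(T,\varepsilon)<1$. A total lockdown on $[T,T+D]$ leaves $S$ unchanged and multiplies $I$ by $e^{-\gamma D}$. By (4), $S_\infty(u_{T,T+D})\to\langle S(T)\rangle$ as $D\to\infty$.

(ii) We use the directed circle, whose vaccination problem is solved in [9]. Take $n$ equal groups, with $K_{i+1,i}=\mathcal R_0$ (indices modulo $n$) and all other entries zero. Seed only group 1, with $\theta_1(0)=y_1>0$ fixed, and define $y_{i+1}:=\mathcal R_0(1-e^{-y_i})$ for $i\ge1$. This sequence converges to the positive root of $y=\mathcal R_0(1-e^{-y})$, which exceeds $\ln\mathcal R_0$. For large $n$, the least $p$ with $y_1+\dots+y_p>n\ln\mathcal R_0$ is therefore smaller than $n$.

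Set $u_{p+1,p}=0$ on $[0,D]$ and impose no other restriction. As $D\to\infty$, one has $I(D)\to0$ and $\theta_i(D)\to y_i$ for $i\le p$, while $\theta_i(D)=0$ for $i>p$. The limit of $\operatorname{diag}(S(D))K$ has spectral radius $\mathcal R_0e^{-(y_1+\dots+y_p)/n}<1$. By (4), the final size tends to
$$\frac1n\sum_{i\le p}(1-e^{-y_i})=\frac{y_2+\dots+y_{p+1}}{n\mathcal R_0}=\frac{\ln\mathcal R_0}{\mathcal R_0}+O(1/n).$$
Since $\langle\theta(0)\rangle=y_1/n$, it suffices to take $n$ large and then $D$ large. ∎

What remains true when nothing is known about the contact rates? The last result gives the exact answer in terms of the uncontrolled final size.

**Theorem 4.** *Assume (H1) and (H2), and put $q:=e^{-\gamma(1-\alpha)D}$. For every $u\in\mathcal V_{\alpha,D}$ and every group $i$,*
$$S_i(\infty;\mathbf 1)\le S_i(\infty;u)\le S_i(\infty;\mathbf 1)^q,\qquad\text{and}\qquad S_\infty(u)\le S_\infty(\mathbf 1)^q .$$
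*Conversely, for every $\bar S\in(0,1)$ and $\varepsilon>0$, there exist a three-group SIR population satisfying (H2), with $\rho(K)=\mathcal R_0$ and seeds smaller than $\varepsilon$, and a date $T$, such that*
$$|S_\infty(\mathbf 1)-\bar S|<\varepsilon,\qquad S_\infty(u_{T,T+D})>\bar S^{\,q}-\varepsilon .$$

For $\Lambda>0$ one has $e^{-q\Lambda}-e^{-\Lambda}=\int_q^1p\Lambda e^{-p\Lambda}\,dp/p\le e^{-1}\ln(1/q)$. Under (H1) and (H2), distancing therefore spares at most a fraction $\gamma(1-\alpha)D/e$ of the population, whatever the contact structure.

## 3 Numerical illustrations

We take the French case study of [5], where $\mathcal R_0=2.9$, $\gamma=0.1$ day$^{-1}$ and $\alpha=0.231$. The uncontrolled final size is $0.933$, and $1-S_{\rm herd}=0.655$. No new simulation is involved. We approximate $S^\star$ by the values of $S^*_\infty$ computed in [5] for $I_0\approx1.5\times10^{-5}$.

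| $D$ (days) | Upper bound on $\mathcal R_\infty$ (Theorem 1) | Least final size under Theorem 2(i) | Least final size under Theorem 4 |
|---|---|---|---|
| 30 | 0.644 | 0.778 | 0.236 |
| 60 | 0.875 | 0.698 | 0.026 |
| 90 | 0.959 | 0.669 | 0.003 |

The last column is the infimum over populations with basic reproduction number $2.9$ and uncontrolled final size tending to $0.933$. Its distance from the previous column shows that these two numbers alone say little about the possible effect of a lockdown. For balanced populations with vanishing seeds, and with $\alpha$ and $D$ unrestricted, the infimum is $\ln\mathcal R_0/\mathcal R_0=0.367$.

## 4 Proof of Theorems 1 and 4

Section 4.1 establishes a weighted version of (3). A first choice of weights shows in Section 4.2 that $\mathcal R_\infty<1$. A finer choice is constructed in Section 4.3 and yields Theorem 1 in Section 4.4. Theorem 4 is proved in Section 4.5.

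### 4.1 A weighted final size relation

Fix $u\in\mathcal V_{\alpha,D}$. Choose a scalar function $\underline u$ such that
$$\alpha\le\underline u\le\min_{i,j}u_{ij},\qquad\int_0^\infty(1-\underline u)=(1-\alpha)D.$$
It suffices to replace $\min_{i,j}u_{ij}$ by $\alpha$ on a suitable initial interval.

We call $(v,w)$ a *pair of weights* if both functions are Lipschitz and nondecreasing on $[0,\infty)$, start from the same value $m>0$, tend to $1$ at infinity, and satisfy
$$v-\dot v/\gamma\le\underline u\,w\quad\text{a.e.} \tag{5}$$
With $x_i:=S_i(\infty)$, define
$$A_i:=m\theta_i(0)+\int_0^\infty w\,\dot\theta_i\,dt=-\ln x_i+\int_0^\infty\dot w\ln S_i\,dt, \tag{6}$$
$$B_i:=\int_{[0,\infty)}v\,dZ_i=m-x_i+\int_0^\infty\dot v\,S_i\,dt. \tag{7}$$
The second expressions come from integration by parts.

**Lemma 1.** *For every pair of weights, $A\ge m\theta(0)+KB$. Equality holds in the SIR case when all the $u_{ij}$ equal $\underline u$ and (5) is an equality.*

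*Proof.* For $t\ge0$, condition (5), Fubini's theorem and (H1) give
$$\begin{aligned}\int_0^\infty k_{ij}(a)(\underline uw)(t+a)\,da&\ge\int_0^\infty k_{ij}(a)\Big(v-\frac{\dot v}\gamma\Big)(t+a)\,da\\&=K_{ij}v(t)+\int_0^\infty\Big(\int_a^\infty k_{ij}-\frac{k_{ij}(a)}\gamma\Big)\dot v(t+a)\,da\\&\ge K_{ij}v(t).\end{aligned}$$
By (2) and Fubini's theorem again,
$$\int_0^\infty w\,\dot\theta_i\,dt\ge\sum_j\int_{[0,\infty)}\Big(\int_0^\infty k_{ij}(a)(\underline uw)(t+a)\,da\Big)dZ_j(t)\ge(KB)_i .$$
Under the additional conditions, each step is an equality. ∎

### 4.2 Herd immunity is always passed

The simplest pair of weights is
$$v(t)=w(t)=\exp\Big(-\gamma\int_t^\infty(1-\underline u)\Big). \tag{8}$$
It has $m=q$ and gives equality in (5).

**Lemma 2.** *Suppose that $r:=\mathcal R_\infty(u)>0$. Then $r<1$, and there is a vector $\ell\ge0$ such that*
$$\sum_i\ell_ix_iK_{ij}=r\ell_j\ \text{ for all }j,\qquad\sum_i\ell_ix_i\theta_i(0)>0. \tag{9}$$

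*Proof.* The Perron–Frobenius theorem provides a nonzero $\ell\ge0$ satisfying the first relation. If $\ell_i>0$ and $K_{ij}>0$, that relation forces $\ell_j>0$. By (H2), $\ell$ is then positive on some seeded group, which gives the second relation.

Use the weights (8). Since $\dot Z_i=S_i\dot\theta_i\ge x_i\dot\theta_i$ and $1-S_i(0)\ge S_i(0)\theta_i(0)\ge x_i\theta_i(0)$, we have $B_i\ge x_iA_i$. Lemma 1 and (9) yield
$$\sum_i\ell_iB_i\ge q\sum_i\ell_ix_i\theta_i(0)+r\sum_i\ell_iB_i>r\sum_i\ell_iB_i .$$
As $\sum_i\ell_iB_i\ge0$, this implies $r<1$. ∎

### 4.3 Weights built on a homogeneous lockdown

Put
$$h(y):=y-\ln y,\qquad\Phi(S,I):=S+I-\frac{\ln S}{\mathcal R_0}.$$
The function $h$ decreases from $+\infty$ to $1$ on $(0,1]$. The function $\Phi$ is constant along (1) when $u=1$, and
$$\mathcal R_0\Phi(S,I)-\ln\mathcal R_0=h(\mathcal R_0S)+\mathcal R_0I. \tag{10}$$

**Lemma 3.** *There is a positive solution $(\hat S,\hat I)$ of (1) on $[0,D]$, with $u\equiv\alpha$, such that*
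$$S_{\rm herd}\le\hat S(0)<1,\qquad\Phi(\hat S(0),\hat I(0))=1,\qquad\int_0^D\frac{\mathcal R_0\hat S-1}{\hat I}\,d\tau=0. \tag{11}$$

*Proof.* For $\xi\in[S_{\rm herd},1)$, start from $\hat S(0)=\xi$ and $\hat I(0)=1-\xi+(\ln\xi)/\mathcal R_0>0$. The integral in (11) is continuous in $\xi$, and it is nonpositive at $\xi=S_{\rm herd}$. As $\xi\to1$, we have $\hat I\le\hat I(0)e^{\beta D}\to0$, so $\hat S\to1$ uniformly on $[0,D]$ and the integral becomes positive. It therefore vanishes for some $\xi$. ∎

Fix such a solution. By (10), there is a unique $\sigma\in(0,1)$ with
$$h(\sigma)=\mathcal R_0\Phi(\hat S(D),\hat I(D))-\ln\mathcal R_0. \tag{12}$$
With $c:=(1-\alpha)\gamma\hat I(D)$, define for $\tau\in[0,D]$
$$V(\tau):=1-c\int_\tau^D\frac{1}{\hat I},\qquad W(\tau):=1-c\int_\tau^D\frac{\mathcal R_0\hat S}{\hat I}.$$
Both functions increase to the value $1$, and $W'=\mathcal R_0\hat S\,V'$.

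**Lemma 4.** *The following properties hold.*

*(a) $V-V'/\gamma=\alpha W$.*

*(b) $V\le W$, and $V(0)=W(0)=m$, where $m:=\hat I(D)/\hat I(0)>0$.*

*(c) $L:=\int_0^DW'\ln\hat S\,d\tau=1-h(\sigma)-\ln\mathcal R_0+m(\mathcal R_0-1)$.*

*Proof.* Both sides of (a) equal $\alpha$ at $\tau=D$. They have the same derivative, because $V'=c/\hat I$ gives $V''=-\gamma(\alpha\mathcal R_0\hat S-1)V'$.

The function $W-V$ vanishes at $D$, and also at $0$ by (11). Its derivative has the sign of the nonincreasing function $\mathcal R_0\hat S-1$, so $W-V\ge0$. At $\tau=0$, identity (a) now reads $(1-\alpha)V(0)=c/(\gamma\hat I(0))$. This proves (b).

For (c), let $G:=W\ln\hat S+W-\mathcal R_0V(\hat S+\hat I)$. Then
$$G'=W'\ln\hat S+\beta\hat I\,\big(V-V'/\gamma-\alpha W\big)+\big(W'-\mathcal R_0\hat SV'\big)=W'\ln\hat S .$$
At both endpoints $V=W$, so that $G=W\,(1-\mathcal R_0\Phi)$ there. By (11) and (12), $G(0)=m(1-\mathcal R_0)$ and $G(D)=1-h(\sigma)-\ln\mathcal R_0$. ∎

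**Remark.** For $\alpha>0$, identity (a) shows that the integral condition in (11) is the equation $\psi=0$ that characterizes the optimal onset in [5, Theorem 1]. The optimality of this onset is not used below.

We transfer $V$ and $W$ to the control $u$ by using the budget already spent as a clock:
$$\tau(t):=\frac1{1-\alpha}\int_0^t(1-\underline u),\qquad v(t):=V(\tau(t)),\qquad w(t):=W(\tau(t)). \tag{13}$$
The function $\tau$ goes from $0$ to $D$, with $0\le\dot\tau\le1$ and $\underline u=1-\dot\tau+\alpha\dot\tau$. By Lemma 4(a) and (b),
$$v-\dot v/\gamma=(1-\dot\tau)v+\alpha\dot\tau\,w\le\underline u\,w .$$
Hence (13) is a pair of weights.

### 4.4 The bound on the final reproduction number

In this section $A$ and $B$ refer to the weights (13), and $b:=m(1-1/\mathcal R_0)>0$.

**Step 1: an inequality within each group.** We claim that, for every $i$ and every $r>0$,
$$A_i-\mathcal R_0b\le\frac r{x_i}(B_i-b)+h(r)-h(\sigma). \tag{14}$$
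Write $\hat S$ for $\hat S(\tau(t))$. The inequality $\ln y\le y-1$ gives
$$\ln S_i(t)\le\ln\hat S+\ln\frac{\mathcal R_0x_i}r-1+\frac{rS_i(t)}{\mathcal R_0x_i\hat S}.$$
Multiply by $\dot w=\mathcal R_0\hat S\,\dot v\ge0$ and integrate in time. We have $\int\dot w=1-m$ and $\int\dot w\ln\hat S=L$, so (6) and (7) give
$$\begin{aligned}A_i&\le-\ln x_i+L+(1-m)\Big(\ln\frac{\mathcal R_0x_i}r-1\Big)+\frac r{x_i}(B_i-m+x_i)\\&=L+\ln\mathcal R_0-1+h(r)+m\Big(1+\ln\frac r{\mathcal R_0x_i}\Big)+\frac r{x_i}(B_i-m).\end{aligned}$$
The bracket multiplying $m$ is at most $r/(\mathcal R_0x_i)$. By Lemma 4(c), $L+\ln\mathcal R_0-1=\mathcal R_0b-h(\sigma)$. This proves (14).

**Step 2: summation over the groups.** The row sums of $K$ are at least $\mathcal R_0$ and $b>0$, so Lemma 1 gives
$$m\theta_i(0)+\sum_jK_{ij}(B_j-b)\le A_i-\mathcal R_0b. \tag{15}$$
Take $r=\mathcal R_\infty(u)$, which is at least $\mathcal R_0\min_ix_i>0$, and take $\ell$ from Lemma 2. Combine (15) with (14), multiply by $\ell_ix_i$, and sum over $i$. By (9), the quantity $r\sum_j\ell_j(B_j-b)$ appears on both sides and cancels. What remains is
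$$0<m\sum_i\ell_ix_i\theta_i(0)\le\big(h(r)-h(\sigma)\big)\sum_i\ell_ix_i .$$
Thus $h(r)>h(\sigma)$. Both $r$ and $\sigma$ lie in $(0,1)$, where $h$ decreases. Therefore
$$\mathcal R_\infty(u)<\sigma<1. \tag{16}$$

**Step 3: identification of $\sigma$.** Applied to (1), inequality (16) gives $\mathcal R_0S^\star\le\sigma$.

Conversely, start (1) from $(1-I_0,I_0)$, with $1-I_0>\hat S(0)$. Without control, $S$ ends below $S_{\rm herd}$ by Lemma 2, so it equals $\hat S(0)$ at some time $T$. Apply $u_{T,T+D}$ and let $I_0\searrow0$. Since $\Phi(1-I_0,I_0)\to1$, the state at time $T$ tends to $(\hat S(0),\hat I(0))$. The state at time $T+D$ then tends to $(\hat S(D),\hat I(D))$. As $\Phi$ is constant afterwards, (10) and (12) give $h(\mathcal R_0S(\infty))\to h(\sigma)$, and so $\mathcal R_0S(\infty)\to\sigma$. Hence
$$S^\star=\lim_{I_0\searrow0}S_\infty^*(1-I_0,I_0)=\sigma/\mathcal R_0 .$$

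Finally, in the SIR case with row sums $\mathcal R_0$, equal seeds and a scalar control reduce (2) to (1), with $\mathcal R_\infty=\mathcal R_0S(\infty)$. This gives the stated supremum and completes the proof of Theorem 1. ∎

### 4.5 Arbitrary contact rates

We now prove Theorem 4. In this section $A$ and $B$ refer to the weights (8).

**Step 1: a comparison principle.** Let $F(y):=\theta(0)+K(1-e^{-y})$. We recall the classical fact that, for nonnegative vectors,
$$y\ge F(y)\ \text{ and }\ y'\le F(y')\quad\Longrightarrow\quad y'\le y. \tag{17}$$
Indeed, (H2) gives $y_i>0$ for all $i$. Suppose that $\mu:=\max_iy_i'/y_i>1$. Every group has a seed or a nonzero row in $K$, so strict concavity gives $y'\le F(\mu y)<\mu F(y)\le\mu y$ in every component. This contradicts the definition of $\mu$.

By (3) and (17), $\theta(\infty;u)\le\theta(\infty;\mathbf 1)$, which is the first inequality of the theorem.

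**Step 2: the upper bound.** Put $a_i(t):=q\theta_i(0)+\int_0^tw\dot\theta_i$. Since $w\ge q$, we have $S_i\ge e^{-a_i/q}$, with equality at $t=0$. Therefore
$$B_i=q(1-S_i(0))+\int_0^\infty S_i\,\dot a_i\,dt\ge q\big(1-e^{-A_i/q}\big).$$
Lemma 1 now gives $A/q\ge F(A/q)$, so $A\ge q\,\theta(\infty;\mathbf 1)$ by (17). Since $w\le1$, we also have $\theta(\infty;u)\ge A$. This proves $S_i(\infty;u)\le S_i(\infty;\mathbf 1)^q$. The bound on $S_\infty(u)$ follows from the concavity of $y\mapsto y^q$.

**Step 3: sharpness.** A small group sustains the epidemic and passes it to the majority through a small, nearly critical relay group. Seed only group 1, with a seed smaller than $\varepsilon$, and let $z\in(0,1)$ be the uncontrolled final size of (1) for that seed. With $\Lambda:=-\ln\bar S$ and $\kappa,\eta\in(0,1)$, take
$$K=\begin{pmatrix}\mathcal R_0&0&0\\ \kappa\eta&1-\eta&0\\0&\Lambda/(\kappa z)&0\end{pmatrix}.$$
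Then $\rho(K)=\mathcal R_0$ and (H2) holds.

Without control, $y:=\theta_2(\infty)$ solves $y=\kappa\eta z+(1-\eta)(1-e^{-y})$. From $y-y^2/2\le1-e^{-y}\le y$ we obtain $\kappa z-\kappa^2/(2\eta)\le y\le\kappa z$. For fixed $\eta$, it follows that
$$\theta_3(\infty;\mathbf 1)=\frac{\Lambda}{\kappa z}(1-e^{-y})\longrightarrow\Lambda\qquad\text{as }\kappa\to0. \tag{18}$$

Now apply $u=\underline u=u_{T,T+D}$, so that $w=q$ on $[0,T]$ and $w=1$ after $T+D$. The equality case of Lemma 1 gives $A_2=\kappa\eta B_1+(1-\eta)B_2$. Since $B_2\le A_2$, we get $A_2\le\kappa B_1$. By Step 1,
$$B_1\le qz+\omega(T),\qquad\omega(T):=S_1(T;\mathbf 1)-S_1(\infty;\mathbf 1).$$
Moreover $I_2\le1-S_2\le\theta_2$, so $\dot\theta_2\le\gamma(\kappa\eta+\theta_2)$ and $\theta_2(T+D)\le\kappa\eta e^{\gamma(T+D)}$. Using $\theta_2(\infty)\le\theta_2(T+D)+A_2$ and (3), we find
$$\theta_3(\infty;u)\le\frac{\Lambda}{\kappa z}\,\theta_2(\infty;u)\le\Lambda\Big(q+\frac{\omega(T)+\eta e^{\gamma(T+D)}}z\Big). \tag{19}$$

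Choose $T$ large, then $\eta$ small, then $\kappa$ small. By (18) and (19), we can ensure that $|S_3(\infty;\mathbf 1)-\bar S|<\varepsilon/2$ and $S_3(\infty;u)>\bar S^{\,q}-\varepsilon/2$. The sizes $\nu_i$ do not enter (2), so it remains only to take $\nu_3>1-\varepsilon/2$. This completes the proof of Theorem 4. ∎

## 5 Conclusion

The optimal value that Bliman and Duprez computed for a two-dimensional system also limits distancing in much larger models. Under (H1) and (H2), its small-seed limit bounds the final reproduction number whenever every group is at least as exposed as in the homogeneous model. It bounds the final size itself when contact rates are equal and mixing is reciprocal and positive semidefinite. Outside this class the homogeneous final size can be beaten, and Theorem 4 gives the exact limit over all contact structures.

The scope of these results is limited in two ways. The model is deterministic, so extinction by chance is excluded. The budget is common to all groups, so the bounds with duration $D$ do not apply when each group may spend its own $D$ days at dates of its choice.

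Two quantitative questions remain open. For balanced populations outside Theorem 2(i), we have not determined the least final size at fixed $\alpha$ and $D$. Also, the extremal populations of Theorem 4 have strongly one-directional transmission, and we do not know the sharp bound for reciprocal contacts with unequal rates.
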